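# STEADY: Prior-Free Tracking of Stable Matchings and Other Pure Equilibria with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that learns stable matchings from bandit feedback while preferences change at unknown times and different agents arrive in each round. Known methods for changing markets rely on preference gaps and on tuning to the amount of change. We show that neither is needed. Suppose that at most $n$ out of $A$ agents arrive in each of $T$ rounds, and that their utilities have $L$ stationary segments and total variation $\Delta$. We first prove lower bounds of $\Omega(A\sqrt{nLT})$ and $\Omega(A\sqrt{nT}+(An)^{2/3}\Delta^{1/3}T^{2/3})$ on cumulative instability, with or without transfers. We then give STEADY, a polynomial-time detection-restart algorithm that attains both bounds up to logarithmic factors and knows neither $L$ nor $\Delta$. Its main ingredient selects, among the many stable outcomes, one whose stability is cheap to check. Since it needs only an offline solver, it also gives prior-free $\sqrt{LT}$ and $\Delta^{1/3}T^{2/3}$ rates for congestion games with facility-level feedback and for nonlinear semi-bandits with approximation oracles. Finally, we extend the $\sqrt{LT}$ guarantee to general preference classes.

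## 1 Introduction

A matching platform should propose outcomes that no group of users wants to abandon, yet it learns their utilities only from the matches it makes [2, 3]. Jagadeesan et al. [2] measure an outcome by its *Subset Instability*, the smallest total subsidy that makes it stable. They obtain cumulative instability $\tilde O(A\sqrt{nT})$ under arbitrary arrivals, provided that preferences never change.

Change is usually measured by the number $L$ of stationary segments or by the total variation $\Delta$. For one agent maximizing reward, the optimal rates are $\sqrt{LT}$ and $\Delta^{1/3}T^{2/3}$. Both are attained by *prior-free* algorithms, which are told neither quantity [8–11].

Much less is known when the goal is an equilibrium. Algorithms for changing markets control per-player regret under a minimum preference gap, and their best rates need tuning to the non-stationarity [4, 5]. For games, Jiang et al. [6] obtain prior-free rates $L^{1/4}T^{3/4}$ and $\Delta^{1/5}T^{4/5}$. They identify two obstacles to using the single-agent tests: equilibria are not unique, and checking one can be very expensive. Even for combinatorial semi-bandits, the optimal prior-free algorithm of Chen et al. [7] needs linear rewards and an exact oracle. This leaves open whether a stable outcome can be tracked at the single-agent rates.

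We answer this question by building on DARLING, the algorithm of Gerogiannis, Huang and Veeravalli [1] for piecewise stationary MDPs. DARLING tests the model rather than the regret, and it withholds its test samples from the learner. Both choices suit markets. Utilities are unique even when stable outcomes are not, and a learner that never sees the probes is independent of their timing. However, DARLING probes uniformly and assumes reachability and well-separated changes. We replace these assumptions with a rule for choosing the equilibrium.

**Table 1.** Regret up to logarithmic factors. Bold entries are from this work. A congestion game has $m$ players and $F$ facilities. The bounds of [6] omit size factors and also hold under the weaker player-level feedback.

| Setting | Algorithm | $L$ segments | Variation $\Delta$ | Prior-free |
|---|---|---|---|---|
| Markets | MatchUCB [2] | $A\sqrt{nT}$, only for $L=1$ | – | – |
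| | **STEADY** | $A\sqrt{nLT}$ | $A\sqrt{nT}+(An)^{2/3}\Delta^{1/3}T^{2/3}$ | ✓ |
| | **Lower bound** | $A\sqrt{nLT}$ | $A\sqrt{nT}+(An)^{2/3}\Delta^{1/3}T^{2/3}$ | |
| Congestion games | Jiang et al. [6] | $L^{1/4}T^{3/4}$ | $T^{3/4}+\Delta^{1/5}T^{4/5}$ | ✓ |
| | **STEADY** | $F\sqrt{mLT}$ | $F\sqrt{mT}+F(m\Delta)^{1/3}T^{2/3}$ | ✓ |

**Contributions.** We determine the minimax instability of non-stationary matching markets in all parameters, up to logarithms, and attain it without prior knowledge. We assume no preference gap, no minimum size of change and no separation between changes. To our knowledge, a gap-free $\sqrt{LT}$ bound for this problem was unavailable even with $L$ known. The upper bound holds for every solution concept satisfying one inequality, and its piecewise stationary form extends to general function classes.

## 2 Problem Formulation

There are $N$ unknown numbers, indexed by *cells* $e\in[N]$. In round $t\in[T]$ the learner is shown a set $\mathcal X_t$ of outcomes and a gap function $g_t:\mathcal X_t\times[0,1]^N\to[0,\infty)$. Each outcome $x$ reveals a set $S(x)$ of at most $K\le N$ cells. The learner plays $x_t$ and observes $Y_t(e)$ for $e\in S(x_t)$.

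The vectors $Y_t\in[0,1]^N$ have means $\mu_t$ and are independent across rounds. Their coordinates may be correlated. The sequence of $\mathcal X_t$, $g_t$ and laws of $Y_t$ is arbitrary but fixed in advance. The horizon $T$ is known.

For a vector $v\ge0$, write $v(S)=\sum_{e\in S}v(e)$, and let $\|v\|_{(K)}$ be the sum of its $K$ largest entries.

**Assumption 2.1.** For every $u\in[0,1]^N$, a deterministic offline solver returns $x=\mathrm{Solve}_t(u)\in\mathcal X_t$ such that
$$g_t(x,\mu)\le (u-\mu)_+\big(S(x)\big)+\|(\mu-u)_+\|_{(K)}\qquad\text{for all }\mu\in[0,1]^N. \tag{1}$$

In words, an equilibrium for $u$ suffers from overestimates only on the cells it uses, and from at most $K$ underestimates.

**Matching Markets.** A population of $A$ agents is split into customers and providers, and at most $n$ of them arrive in each round. A cell is an ordered pair $(a,a')$ from opposite sides, and $\mu(a,a')$ is the utility of $a$ for $a'$. A matching $X$ of the arrivals reveals $(a,X(a))$ for each matched agent $a$. For an unmatched agent, $\mu(a,X(a))$ denotes a known outside option. We take $N=A^2$ and $K=n$, and use the two instability measures of [2].

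*With transfers*, an outcome is a matching together with payments $\tau_a$ that sum to zero within each pair and vanish for unmatched agents. Its gap is
$$g=\max_{C,\,X'}\ \sum_{a\in C}\big[\mu(a,X'(a))-\mu(a,X(a))-\tau_a\big],$$
where $C$ ranges over sets of arrivals and $X'$ over matchings within $C$.

*Without transfers*, $g$ is the least value of $\sum_a z_a$ over subsidies $z\ge0$ that satisfy two conditions. No agent strictly prefers its outside option to $\mu(a,X(a))+z_a$, and no two agents both strictly prefer each other to these subsidized utilities.

**Other Solution Concepts.** In a *congestion game*, each of $m$ players chooses an allowed subset of $F$ facilities. A cell is a facility together with a load, and a player earns the sum of the cells it uses. All used cells are observed, and $g$ is the largest gain from a unilateral deviation. Here $N=mF$ and $K=F$.

In a *nonlinear semi-bandit*, the reward satisfies $R(x,\mu)-R(x,\mu')\le(\mu-\mu')_+(S(x))$, and a $\beta$-approximation oracle is given. Here $g=(\beta\max_{x'}R(x',\mu)-R(x,\mu))_+$.

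**Proposition 2.2.** *Assumption 2.1 holds in all four settings.*

The proof is in Appendix B.

**Dynamic Regret and Non-Stationarity Measures.** The regret is $\mathcal R=\sum_t g_t(x_t,\mu_t)$. Let
$$L=1+|\{t:\mu_{t+1}\ne\mu_t\}|,\qquad \Delta=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty,$$
and let $\Delta_I$ be the variation inside an interval $I$. Set $\Lambda=\lceil10\log(2NT)\rceil$. The symbols $\lesssim$ and $\tilde O$ hide only a universal constant times a fixed power of $\Lambda$.

### 2.1 Issues with Existing Prior-Free Approaches

MASTER [10] restarts when a fresh copy of the learner earns more than the old copy thought possible. Instability is not an observed reward, so this comparison is unavailable. AdSwitch [8] rechecks an arm of gap $\varepsilon$ by pulling it about $\varepsilon^{-2}$ times, at total cost $\varepsilon^{-1}$. As [6] observed for games, the same check of an equilibrium can cost $\varepsilon^{-2}$.

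This also happens in markets. Take customers $a,b,c$ and providers $p,q$, without transfers, with preferences
$$a:\ p\succ q,\qquad b:\ q\succ p,\qquad p:\ b\succ c\succ a,\qquad q:\ a\succ b.$$
All listed partners are acceptable, and all these margins are constant. Customer $c$ rejects $q$, and prefers staying single to $p$ by only $\varepsilon$.

The matching $\{ap,bq\}$ is stable, but a rise of $2\varepsilon$ in $\mu(c,p)$ breaks it. Observing that cell requires matching $c$ with $p$, which always has constant instability. Indeed, $b$ blocks with $p$ if $q$ is matched to $a$, and otherwise $a$ blocks with $q$.

The same market has a second stable matching, $\{aq,bp\}$, whose stability does not depend on $\mu(c,p)$ at all. Section 5.1 shows that an outcome that is cheap to check always exists.

## 3 Performance Bounds for Non-Stationary Markets

**Theorem 3.1.** *Let $A\ge n\ge5$ and $T\ge A^2/n$. For either instability measure and any algorithm, even one that knows $L$ and $\Delta$:*

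1. *For $1\le L\le nT/A^2$, some market with at most $L$ segments has $\mathbb E\mathcal R=\Omega(A\sqrt{nLT})$.*
2. *For $0\le\Delta\le nT/A^2$, some market with variation at most $\Delta$ has $\mathbb E\mathcal R=\Omega\big(A\sqrt{nT}+(An)^{2/3}\Delta^{1/3}T^{2/3}\big)$.*

*Proof Sketch.* Split each side into about $A/n$ groups. In each segment, every pair of groups meets for one session, in which each customer has a random favorite provider. A session is too short to identify the favorites, so a constant fraction of them stay unmatched. Each one adds to the instability. The full proof is in Appendix C.1.

## 4 Our Algorithm

STEADY runs in *epochs* separated by restarts. Epoch $j$ uses an accuracy $\alpha=\alpha_j$, the power of two satisfying
$$\alpha_j\le\min\big\{1,\sqrt{Nj/(KT)}\big\}<2\alpha_j. \tag{2}$$
The *levels* are $1,\frac12,\dots,\alpha$, and there are fewer than $\Lambda$ of them. For each cell, the learner keeps an estimate $\hat\mu(e)$ and a confidence radius $r(e)$, which is a level.

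**What to Detect.** STEADY monitors the residuals $Y_t(e)-\hat\mu(e)$. It never estimates instability and never compares two equilibria.

**Where to Detect.** Algorithm 1 starts with the largest optimistic bonus on every cell. It halves a bonus $b(e)=\varepsilon$ only after finding an outcome that reveals $e$ and has total bonus $O(K\varepsilon)$. That outcome is stored as the *witness* $w_t(e,\varepsilon)$. A cell without a cheap witness keeps its large bonus, so the final outcome, the *incumbent*, is protected against changes in that cell.

> **Algorithm 1: Select$(\hat\mu,r)$ in round $t$**
>
> 1. Set $b(e)\leftarrow1$ for all $e$.
> 2. Set $x\leftarrow\mathrm{Solve}_t(\min\{1,\hat\mu+8b\})$.
> 3. If $b(S(x))\le2r(S(x))$, return the incumbent $x_t^\circ=x$ and the bonuses $b_t=b$.
> 4. Among the cells $e\in S(x)$ with $b(e)>r(e)$, take one with the largest $b(e)$. Set $w_t(e,b(e))\leftarrow x$, halve $b(e)$, and go to step 2.

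This routine plays nothing and uses no new data. A pair $(e,\varepsilon)$ of a cell and a level is *open* in round $t$ if $\varepsilon>b_t(e)$. The open pairs are exactly those with a witness.

**When to Detect.** Each pair has its own clock, which advances only in rounds when the pair is open. These rounds are cut into consecutive *blocks* of length $\ell_\varepsilon$. Each block is independently *active* with probability $p_\varepsilon$, where
$$\ell_\varepsilon=16\Lambda^2/\varepsilon^2,\qquad p_\varepsilon=\alpha/(N\varepsilon).$$

**How to Detect.** An active block collects residuals of its cell by playing the current witness. It raises an alarm if its first $\Lambda/\varepsilon^2$ residuals average more than $2\varepsilon$ in absolute value.

**The STEADY Algorithm.** A fair coin decides whether each round serves the learner or the detector.

> **Algorithm 2: STEADY**
>
> At the start of each epoch, set $\alpha$ by (2), set $\hat\mu\equiv0$ and $r\equiv1$, and erase all samples and blocks. In each round:
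>
> 1. Run Select$(\hat\mu,r)$, advance the clocks of the open pairs, and toss a fair coin.
> 2. *Heads (learning).* Play $x_t^\circ$ and store $Y_t(e)$ for $e\in S(x_t^\circ)$. If a cell with $r(e)>\alpha$ now has $4\Lambda/r(e)^2$ stored samples, set $\hat\mu(e)$ to their mean and halve $r(e)$.
> 3. *Tails (probing).* Choose uniformly an open pair $(e,\varepsilon)$ whose current block is active. Play $w_t(e,\varepsilon)$ and give $Y_t(e)-\hat\mu(e)$ to that block only. If there is no such pair, play $x_t^\circ$ and discard the feedback.
> 4. If a block raises an alarm, end the epoch.

## 5 Theoretical Analysis

Let $\hat\mu_t$ and $r_t$ be the inputs to Select in round $t$. Define
$$\delta_t=\mu_t-\hat\mu_t,\qquad v_t=(|\delta_t|-8b_t)_+ .$$
Thus $v_t$ is the estimation error that the bonuses fail to cover.

### 5.1 On Equilibrium Selection

**Lemma 5.1.** *Select makes at most $N\Lambda$ solver calls and returns $b_t\ge r_t$. For every value of $\mu_t$ and every open pair $(e,\varepsilon)$, the witness reveals $e$, and*
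$$g_t(x_t^\circ,\mu_t)\le32\,r_t(S(x_t^\circ))+2\|v_t\|_{(K)},\qquad g_t(w_t(e,\varepsilon),\mu_t)\le32K\varepsilon+2\|v_t\|_{(K)}.$$
*Moreover, if $v_t(e)>0$ and $\varepsilon$ is the power of two with $4\varepsilon<|\delta_t(e)|\le8\varepsilon$, then $(e,\varepsilon)$ is open.*

The last statement takes the place of a reachability assumption. Any error of size $\varepsilon$ that the bonuses miss can be observed at an extra cost of $O(K\varepsilon)$ per round.

### 5.2 On Detection without Separated Changes

**Lemma 5.2.** *With probability at least $1-1/T$, every epoch has the following two properties.*

1. *If it ends with an alarm, then the variation inside it exceeds $\alpha$.*
2. *If it has length $T'$, then for every partition $\mathcal I$ of it into intervals, its regret is*
$$\lesssim K\alpha T'+\frac N\alpha+\sum_{I\in\mathcal I}\Big(\sqrt{KN|I|}+K|I|\Delta_I\Big).$$

The lemma allows changes to go undetected. It bounds the total cost of all those that do.

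### 5.3 STEADY's Regret

**Theorem 5.3.** *Under Assumption 2.1, with probability at least $1-1/T$, STEADY has*
$$\mathcal R=\tilde O\Big(\min\Big\{\sqrt{KNLT},\ \sqrt{KNT}+(K^2N\Delta)^{1/3}T^{2/3}\Big\}\Big).$$

The proofs are in Appendices C.2–C.4. By (1), every outcome played has gap at most $2K$, so the bound also holds in expectation. With $N=A^2$ and $K=n$ it matches Theorem 3.1. For markets, a solver call is one assignment linear program or one run of deferred acceptance, so STEADY runs in polynomial time.

## 6 Extending to General Preference Classes

When agents rarely return, the platform must generalize from their features. Let $[N]$ now index only the cells of the current round. Each round comes with a context $c_t$, fixed in advance, and $\mu_t(e)=f_t(c_t,e)$. Here $f_t$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions, and $L$ counts the segments on which $f_t$ is constant.

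Put $D=\Lambda+\lceil\log|\mathcal F|\rceil$ and use (2) with $ND$ in place of $N$. We keep Select, with $r\equiv\alpha$, and change the rest as follows.

**Sampling.** To *sample at level $\eta$*, choose each open pair $(e,\varepsilon)$ with $\varepsilon\ge2\eta$ with probability $\eta/(N\varepsilon)$. These probabilities sum to at most one. Play the chosen witness and record $(c_t,e,Y_t(e))$. Each round is assigned to the learner with probability $1/\Lambda$, to each level with probability $1/\Lambda$, and otherwise to neither. The incumbent is played whenever no witness is chosen.

**Learning.** In its own rounds, the learner samples at level $\alpha$. Its estimate $\hat\mu_t$ is the weighted average of the vectors $f(c_t,\cdot)$. The weight of $f$ is proportional to $\exp(-\frac12\mathrm{loss}(f))$, where $\mathrm{loss}(f)$ is the squared loss on the learner's records in this epoch.

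**Detection.** For each level $\eta$, cut the epoch into blocks of $\ell_\eta=\lceil ND/K\rceil/\eta^2$ consecutive rounds, each independently active with probability $\alpha/\eta$. An active block samples at level $\eta$ in the rounds assigned to $\eta$. When it ends, it is *flagged* if some $f\in\mathcal F$ beats the predictions $\hat\mu_t$ by at least $19D$ in squared loss on its records. The epoch ends once $22\Lambda$ blocks have been flagged.

**Theorem 6.1.** *Under Assumption 2.1, with probability at least $1-1/T$, this algorithm has $\mathcal R=\tilde O\big(\sqrt{KNLT\log(2|\mathcal F|)}\big)$ without knowing $L$.*

For markets the bound is $\tilde O(n^{3/2}\sqrt{LT\log(2|\mathcal F|)})$, whatever the population size. The proof is in Appendix C.5.

## 7 Summary and Outlook

Stable matchings can be tracked at the minimax rate without knowing how often or how much preferences change. Testing the model handles the non-uniqueness of equilibria, and selecting the equilibrium makes the tests affordable.

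The results assume a central platform, arrivals fixed in advance, and outcomes that reveal their cells with certainty. The last condition excludes mixed equilibria and probabilistically triggered arms. We do not claim that the dependence on $n$ in Theorem 6.1, or on $m$ and $F$ for congestion games, is optimal. Constants and logarithms are not optimized, and we report no experiments.

## Appendix A. Related Work

**Stationary equilibrium learning.** Playing an equilibrium of optimistic utilities is the approach of [2, 3] for markets and of [16] for congestion games. For $u\ge\mu$, inequality (1) is the optimism argument of [2]. That paper also chooses transfers with slack in its gap-dependent analysis, and proves a stationary lower bound. Our lower bound uses the change of measure of [17] and the segment construction of [11].

**Restarting methods.** From DARLING [1] we take model-based detection, the separation of probe data from learning data, and a probing rate that grows as the square root of the number of restarts. That schedule appears earlier in [12]. Random checks at several scales come from [8] and were developed in [7, 9, 10]. Recent work on switching regret [21] and changing action sets [22] concerns reward maximization. Our additions are Algorithm 1, which makes such checks affordable for an equilibrium, and the per-pair clocks, which handle changing arrivals.

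**Function approximation.** The sampling rule of Section 6 is a form of inverse gap weighting [18, 19], with witness levels in place of reward gaps.

## Appendix B. Proof of Proposition 2.2

*With transfers.* Return an outcome that is stable for $u$, which exists by [13]. For every $(C,X')$, the sum defining $g$ is nonpositive under $u$. Replacing $u$ by $\mu$ raises the deviation terms by at most $\|(\mu-u)_+\|_{(K)}$, because they involve at most $n$ distinct cells. It lowers the current utilities by at most $(u-\mu)_+(S(x))$.

*Without transfers.* Return a matching $X$ that is stable for $u$ [14]. Set
$$z_a=(u-\mu)_+(a,X(a))+\max_{a'}(\mu-u)_+(a,a'),$$
where the first term is zero for unmatched agents. If $u(a,a')\le u(a,X(a))$, then $\mu(a,a')\le\mu(a,X(a))+z_a$. The same holds for the outside option. Hence $z$ is feasible, and summing over the arrivals gives (1).

*Congestion games.* Return a pure Nash equilibrium for $u$ [15]. A deviation earns the sum of at most $F$ distinct cells, while the current payoff is a sum of cells in $S(x)$. The argument for transfers applies.

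*Semi-bandits.* For the oracle's output $x$ and any $x'$,
$$\beta R(x',\mu)\le\beta R(x',u)+\|(\mu-u)_+\|_{(K)}\le R(x,u)+\|(\mu-u)_+\|_{(K)}.$$
Finally, $R(x,u)\le R(x,\mu)+(u-\mu)_+(S(x))$. ∎

## Appendix C. Theoretical Proofs

### C.1 Proof of Theorem 3.1

Set
$$h=\lfloor n/5\rfloor,\qquad G=\lfloor A/n\rfloor,\qquad s=\lfloor T/(LG^2)\rfloor\ge h,\qquad \varepsilon=\tfrac14\sqrt{h/s}\le\tfrac14 .$$
Form $G$ groups of $h$ customers and $G$ groups of $4h$ providers. Each of the $L$ segments consists of $G^2$ sessions of $s$ rounds, one for each pair of a customer group and a provider group. The sessions cover at least $T/2$ rounds. Nobody arrives in the remaining rounds.

For each segment, customer $i$ and provider group, draw an independent uniform favorite $\sigma(i)$ from that group. A customer has utility $\frac12+\varepsilon$ for a favorite and $\frac12$ for other providers. Providers have utility $\frac12+\varepsilon$ for every customer. Outside options are $\frac12$, and observations are independent Bernoulli variables.

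**Instability.** In a given round, let $U$ be the number of unmatched arriving providers that are the favorite of some arriving customer. We claim that $g\ge\varepsilon U$.

Without transfers, these providers give $U$ disjoint blocking pairs, and each pair needs subsidy $\varepsilon$.

With transfers, take $C$ to be all arrivals, so that the payments cancel. If there are $U'$ distinct favorites, the best matching has surplus $\varepsilon(h+U')$ over the outside options. The matching played has surplus at most $\varepsilon(h+U'-U)$.

**Information.** Fix a round and an arriving customer $i$, and condition on all favorites except $\sigma(i)$ in this session. Let $P_y$ be the law of the history up to this round's decision when $\sigma(i)=y$. Let $P_0$ be the law when $i$ has no favorite in this session.

The customer is matched at most $s$ times in the session, and $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$. The chain rule therefore gives $\sum_y\mathrm{KL}(P_0\|P_y)\le4\varepsilon^2s$. At most $h$ providers are matched in a round, so Pinsker's and Jensen's inequalities give
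$$\frac1{4h}\sum_yP_y(y\text{ is matched})\le\frac14+\sqrt{\frac{4\varepsilon^2s}{8h}}\le\frac12 .$$
The expected number of pairs of arriving customers with the same favorite is at most $h/8$. Thus $\mathbb EU\ge h/2-h/8$, and on average over the favorites,
$$\mathbb E\mathcal R\ge\frac T2\cdot\frac{3h\varepsilon}8\ge\frac3{64}Gh^{3/2}\sqrt{LT}=\Omega(A\sqrt{nLT}).$$

**Variation.** Each instance has variation at most $(L-1)\varepsilon\le(L-1)A\sqrt{L/(nT)}$. Choose $L=\max\{1,\lfloor(\Delta^2nT/A^2)^{1/3}\rfloor\}$. Then the variation is at most $\Delta$ and $L\le nT/A^2$. Substituting this $L$ proves part 2. ∎

### C.2 Proof of Lemma 5.1

If the test in step 3 fails, some cell of $S(x)$ has $b(e)>r(e)$, so step 4 is well defined. Both numbers are powers of two, so halving preserves $b\ge r$. Each cell is halved at most $\Lambda-1$ times, which bounds the number of calls.

When $x$ becomes the witness of $(e,\varepsilon)$, it reveals $e$. Every cell $e'\in S(x)$ has $b(e')\le\varepsilon$ or $b(e')=r(e')$. Since the test failed,
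$$b(S(x))\le K\varepsilon+r(S(x))<K\varepsilon+\tfrac12b(S(x)).$$
Thus $b(S(x))\le2K\varepsilon$ for a witness, while $b(S(x))\le2r(S(x))$ for the incumbent.

Every call uses $u=\min\{1,\hat\mu_t+8b\}$ with $b\ge b_t$. Therefore
$$(\mu_t-u)_+\le v_t,\qquad (u-\mu_t)_+\le8b+|\delta_t|\le16b+v_t.$$
By (1), its output has gap at most $16\,b(S(x))+2\|v_t\|_{(K)}$. This proves both inequalities.

Finally, $v_t(e)>0$ gives $8b_t(e)<|\delta_t(e)|\le8\varepsilon$. Also $4\varepsilon<|\delta_t(e)|\le1$. So $\varepsilon$ is a level above $b_t(e)$. ∎

### C.3 Proof of Lemma 5.2

We use a standard inequality. If $Z_t\in[0,1]$ are adapted with conditional means $q_t$, then each side of
$$\tfrac12\sum_t q_t-\Lambda\ \le\ \sum_t Z_t\ \le\ 2\sum_t q_t+\Lambda \tag{3}$$
fails with probability at most $\exp(-\Lambda)$. This follows from Markov's inequality and the conditional bounds $\mathbb E\exp(Z_t)\le\exp(2q_t)$ and $\mathbb E\exp(-Z_t)\le\exp(-q_t/2)$.

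**The unstopped epoch.** Condition on the history before an epoch. Let the epoch run until round $T$ with its alarms ignored, so that the real epoch is a prefix of this process. We never condition on when it ends.

Draw the activation bits in advance, one for each cell, level and block number. Let $\mathcal L$ be generated by the fair coins and the vectors $Y_t$. Only learning rounds alter $\hat\mu$ and $r$, and Select uses nothing else from the past. Hence $\delta_t$, $b_t$ and the positions of all blocks are determined by $\mathcal L$. The activation bits are independent of $\mathcal L$.

Call a complete block of $(e,\varepsilon)$ *revealing* if $\delta_t(e)>3\varepsilon$ in all its rounds, or if $\delta_t(e)<-3\varepsilon$ in all of them. This property is also determined by $\mathcal L$.

**Good events.** Write $\rho_t=r_t(S(x_t^\circ))$. We require the following.

* **(E1)** Every estimate of radius $r<1$ is within $r$ of the average true mean of its samples. Every test average at level $\varepsilon$ is within $\varepsilon$ of the average of $\delta_t(e)$ over its samples. This is the Azuma–Hoeffding inequality for $\Lambda/r^2$ and $\Lambda/\varepsilon^2$ samples.
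* **(E2)** On every prefix, $\sum_t\rho_t\le4\sum_{t\text{ learning}}\rho_t+4K\Lambda$. Apply (3) to $\mathbf 1\{\text{heads}\}\rho_t/K$.
* **(E3)** In each round, at most $2\Lambda$ open pairs have an active block. Apply (3) given $\mathcal L$. The mean is at most $N\sum_{\varepsilon\ge2\alpha}p_\varepsilon\le1$.
* **(E4)** Every complete active block receives at least $\Lambda/\varepsilon^2$ residuals. Apply (3) in time order, given the activation bits, to the indicators that the block is served. Under (E3), their conditional means sum to at least $\ell_\varepsilon/(4\Lambda)=4\Lambda/\varepsilon^2$.
* **(E5)** For every $T'$ and $\varepsilon$, at most $2(\alpha/\varepsilon)(T'/\ell_\varepsilon+1)+\Lambda$ active blocks of level $\varepsilon$ begin in the first $T'$ rounds. Apply (3) given $\mathcal L$.
* **(E6)** Order the revealing blocks of each level $\varepsilon$ by their last round, breaking ties by cell. If there are at least $\Lambda/p_\varepsilon$ of them, then one of the first $\Lambda/p_\varepsilon$ is active. Given $\mathcal L$, this fails with probability at most $\exp(-\Lambda)$.

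There are at most $T$ epochs. Each involves at most $20NT^2$ inequalities, and each inequality fails with probability at most $2\exp(-\Lambda)$. So all of them hold with probability at least $1-1/T$. We assume this from now on.

**False alarms.** Suppose the variation inside the real epoch is at most $\alpha$. By (E1), $|\delta_t(e)|\le r_t(e)+\alpha\le2r_t(e)$, and this is trivial when $r_t(e)=1$. An open pair has $\varepsilon\ge2b_t(e)\ge2r_t(e)$. So every test average is at most $2\varepsilon$ in absolute value, and no alarm occurs. This proves part 1.

**Cost of learning and probing.** By Lemma 5.1, the epoch's regret is at most
$$32\sum_t\rho_t+32K\sum_{t\text{ witness round}}\varepsilon_t+2\sum_t\|v_t\|_{(K)}, \tag{4}$$
where $\varepsilon_t$ is the level probed in round $t$.

While its radius is $r>\alpha$, a cell receives at most $4\Lambda/r^2$ learning samples. Summing $4\Lambda/r$ over these levels gives
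$$\sum_{t\text{ learning}}\rho_t\le K\alpha T'+4\Lambda N/\alpha.$$
By (E2), the first term of (4) is $\lesssim K\alpha T'+N/\alpha$.

An active block contributes at most $32K\varepsilon\ell_\varepsilon\lesssim K/\alpha$ to the second term. By (E5), that term is $\lesssim K\alpha T'+K/\alpha$.

**Cost of undetected changes.** By (E1) and (E4), an active revealing block raises an alarm by its last round. By (E6), fewer than $\Lambda/p_\varepsilon$ revealing blocks of level $\varepsilon$ therefore end strictly before the epoch's last round.

In each round, choose at most $K$ cells with $v_t(e)>0$ that attain $\|v_t\|_{(K)}$. Call each chosen $(t,e)$ an *error*, and give it the level $\varepsilon$ with $4\varepsilon<|\delta_t(e)|\le8\varepsilon$. It contributes at most $8\varepsilon$. By Lemma 5.1, round $t$ lies in a block $B$ of $(e,\varepsilon)$. Let $I\in\mathcal I$ contain $t$. We assign the error to the first case that applies.

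1. *$\varepsilon\le\Delta_I$.* These errors contribute at most $8K|I|\Delta_I$ on $I$.

2. *$B$ is the first or last block of $(e,\varepsilon)$ that meets $I$.* For each $I$ and each level, these contribute at most
$$8\varepsilon\min\{K|I|,2N\ell_\varepsilon\}\le8\sqrt{2KN|I|\,\varepsilon^2\ell_\varepsilon}\lesssim\sqrt{KN|I|}.$$

3. *$\hat\mu(e)$ changes between the first and last rounds of $B$.* Each estimate changes fewer than $\Lambda$ times per epoch. These errors contribute at most $N\Lambda\cdot8\varepsilon\ell_\varepsilon\lesssim N/\alpha$ per level.

4. *None of the above.* Then $B$ is complete, lies inside $I$, and ends before the epoch's last round. On $B$, the value $\delta(e)$ stays within $\Delta_I<\varepsilon$ of $\delta_t(e)$, so $B$ is revealing. These errors contribute at most $(\Lambda/p_\varepsilon)\cdot8\varepsilon\ell_\varepsilon=128\Lambda^3N/\alpha$ per level.

Summing over the levels and inserting the result in (4) proves part 2. ∎

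### C.4 Proof of Theorem 5.3

If $N>KT$, then $\mathcal R\le2KT\le2\sqrt{KNT}$. Assume $N\le KT$, and work on the event of Lemma 5.2.

An epoch with $\alpha=1$ has no open pairs and never restarts. Every epoch $j$ that occurs therefore has $N(j-1)<KT$, and so $Nj\le2KT$. By (2),
$$\tfrac13\sqrt{Nj/(KT)}\le\alpha_j\le\sqrt{Nj/(KT)}.$$
If there are $E$ epochs, with lengths $T_j$, it follows that
$$\sum_{j\le E}\big(K\alpha_jT_j+N/\alpha_j\big)\le7\sqrt{KNET}. \tag{5}$$

Take any partition $\mathcal I$ of $[T]$ into $M$ intervals, and refine it by the epochs. The refinement has at most $M+E$ intervals. Lemma 5.2, (5) and the Cauchy–Schwarz inequality give
$$\mathcal R\lesssim\sqrt{KN(M+E)T}+K\sum_{I\in\mathcal I}|I|\Delta_I. \tag{6}$$

**Segments.** Each of the first $E-1$ epochs contains a change, so $E\le L$. Taking $\mathcal I$ to be the stationary segments gives $\mathcal R\lesssim\sqrt{KNLT}$.

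**Variation.** We may assume $\Delta>0$. By part 1 of Lemma 5.2,
$$\Delta\ge\sum_{j<E}\alpha_j\ge\tfrac29(E-1)^{3/2}\sqrt{N/(KT)},$$
so $E\le1+3(\Delta^2KT/N)^{1/3}$.

Let $w=(NT^2/(K\Delta^2))^{1/3}$, and cut $[T]$ into intervals of length $\lceil w\rceil$, the last possibly shorter. Then $M\le1+(\Delta^2KT/N)^{1/3}$. Also $\sum_I|I|\Delta_I\le2w\Delta$, since intervals of length one have no variation. Substituting in (6) gives the second bound. ∎

### C.5 Proof of Theorem 6.1

We again use the unstopped epoch. Now $\mathcal L$ is generated by the round assignments, the learner's sampling randomness and the vectors $Y_t$. It is independent of the activation bits, and it determines
$$Q_t(\eta)=\sum_{(e,\varepsilon)\text{ open},\ \varepsilon\ge2\eta}\frac{\eta}{N\varepsilon}\,\delta_t(e)^2 .$$
For a block $B$ of level $\eta$, write $Q_B=\sum_{t\in B}Q_t(\eta)$. For every level $\eta$,
$$\frac{Q_t(\eta)}\eta\le\frac{Q_t(\alpha)}\alpha,\qquad \|v_t\|_{(K)}\le8K\eta+\frac N\eta Q_t(\eta). \tag{7}$$
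The first inequality is immediate. For the second, an error of level $\varepsilon\le\eta$ is at most $8\eta$. An error of level $\varepsilon\ge2\eta$ is at most $\delta_t(e)^2/\varepsilon$, and its pair is open by Lemma 5.1.

**Concentration.** Fix one block, or the learner, and a predictable $[0,1]$-valued predictor $h_t$. Let
$$Z_t=(h_t(e)-Y_t(e))^2-(\mu_t(e)-Y_t(e))^2$$
when cell $e$ is recorded for it, and let $Z_t=0$ otherwise. If $q_t\ge0$ is the conditional mean of $Z_t$, then $|Z_t|\le1$ and the conditional second moment is at most $4q_t$. Apply $\exp(x)\le1+x+x^2$ to $x=\pm Z_t/8$. On a fixed interval, Markov's inequality shows that each side of
$$\tfrac12\sum_t q_t-8D\le\sum_t Z_t\le\tfrac32\sum_t q_t+8D \tag{8}$$
fails with probability at most $\exp(-\Lambda)/|\mathcal F|$.

We require (8) on every block, for $\hat\mu$ and for every $f\in\mathcal F$. We also require it for the learner, with $h=\hat\mu$, on the epoch's first stationary stretch $I_0$. Together with the uses of (3) below, these hold with probability at least $1-1/T$, by the union bound of Appendix C.3.

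For $h=\hat\mu$ on an active block, $\sum_t q_t=Q_B/\Lambda$. For each $f$, we have $\sum_t Z_t\ge-8D$. On a stationary block, the true function has $\sum_t Z_t=0$. Consequently:

* Every flagged block has $Q_B\ge2\Lambda D$.
* Call a complete stationary block *heavy* if $Q_B\ge54\Lambda D$, and *light* otherwise. Every active heavy block is flagged.

**False restarts.** The squared loss on $[0,1]$ is $\frac12$-exp-concave. The weighted average therefore loses at most $2\log|\mathcal F|$ more than any $f$ on the learner's records [20, Section 3.3]. By (8), $\sum_{t\in I_0}Q_t(\alpha)\le20\Lambda D$.

By (7), at each level the blocks inside $I_0$ with $Q_B\ge2\Lambda D$ have total activation probability at most
$$\sum_{B\subseteq I_0}\frac\alpha\eta\cdot\frac{Q_B}{2\Lambda D}\le10.$$
By (3) given $\mathcal L$, at most $21\Lambda$ such blocks are active over all levels. So no restart occurs inside $I_0$, and $E\le L$.

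**Undetected changes.** By (3) given $\mathcal L$, at least $22\Lambda$ of the first $46\Lambda\eta/\alpha$ heavy blocks of level $\eta$ are active, if that many exist. The real epoch therefore contains at most $46\Lambda\eta/\alpha$ heavy blocks of level $\eta$.

By (7), a light block of level $\eta$ contributes $\lesssim ND/\eta$ to $\sum_t\|v_t\|_{(K)}$. We also have
$$ND/\eta\le\min\big\{K\eta\ell_\eta,\ \sqrt{KND\ell_\eta}\big\}.$$

Let the real epoch have length $T'$, and let $I$ range over its maximal stationary intervals. The blocks are nested, with four children per parent. Cover each $I$ by the maximal light blocks inside it and by the rounds left over. Their contributions are as follows.

* Light blocks of level $\alpha$ contribute $\lesssim K\alpha T'$ in total.
* Light blocks whose parent is heavy and inside $I$ number at most $92\Lambda\eta/\alpha$ at level $\eta$, over the whole epoch. They contribute $\lesssim ND/\alpha$.
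* Light blocks whose parent is not inside $I$ number at most six per level. They contribute $\lesssim\sqrt{KND|I|}$.
* A leftover round lies in a block of level 1 that is heavy or is not inside $I$. The first kind contributes at most $(46\Lambda/\alpha)K\ell_1\lesssim ND/\alpha$ in total. The second contributes at most $K\min\{|I|,2\ell_1\}\lesssim\sqrt{KND|I|}$.

**Cost of sampling.** Apart from $2\|v_t\|_{(K)}$, an incumbent costs at most $32K\alpha$ and a witness at most $32K\varepsilon$. The conditional mean of the witness cost in a round is at most $32K(\alpha+\sum\eta)$, where the sum runs over the levels whose current block is active.

By (3), at most $2(\alpha/\eta)(T'/\ell_\eta+1)+\Lambda$ active blocks of level $\eta$ begin in any prefix of length $T'$. A second use of (3) on every prefix, for the witness costs divided by $32K$, bounds the total by $\lesssim K\alpha T'+ND/\alpha$.

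The epoch's regret is thus
$$\lesssim K\alpha T'+\frac{ND}\alpha+\sum_I\sqrt{KND|I|}.$$
The argument for segments in Appendix C.4, with $ND$ in place of $N$, gives $\mathcal R\lesssim\sqrt{KNDLT}$. ∎
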